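# The Warm-Start Rate for Private Nonconvex Optimization Is Optimal for Risk-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the initial sublevel set of a smooth nonconvex empirical risk lies in the unit ball. The DP-SRM algorithm of Wang, Jayaraman, Evans and Gu privately finds a point with gradient norm $\tilde O((\sqrt d/(n\epsilon))^{2/3})$. Lowy, Ullman and Wright reach $\tilde O(d^{2/3}/(n\epsilon))$ by starting such a method from the output of the exponential mechanism. The optimal rate for convex losses is $\sqrt d/(n\epsilon)$.

We prove that the minimum of the two nonconvex bounds is optimal, up to $d^{o(1)}$ and logarithmic factors, among all algorithms that depend on the data only through the empirical risk function. No limit is placed on running time or queries, and only the final output has to be private. We also determine the dependence on the radius and on the other problem parameters. The proof replaces fingerprinting by the non-amenability of a regular tree. It does not cover algorithms that treat individual losses separately.

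## 1 Introduction

Wang et al. (2019) showed that recursive momentum lowers the sensitivity of a gradient estimator. This improved the exponent for private nonconvex empirical risk minimization (ERM) from $1/2$ to $2/3$, and their paper ends by asking for a lower bound.

Lowy et al. (2024) showed that such a bound must have a second regime. If a minimizer is known to lie in the unit ball, an exponential-time warm start beats the exponent $2/3$ whenever $d<n\epsilon$, and comes within a factor $d^{1/6}$ of the convex rate. Could a better use of unlimited computation remove the gap?

Two difficulties face a lower bound. First, a gradient method pays for many $d$-dimensional releases, but its output holds only $\tilde O(d)$ bits. The output therefore cannot be forced to record the solutions of many mean estimation problems. Second, inside a bounded region every function value has low sensitivity, so a hard instance must also resist global search by function values.

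**Contributions.** Call an algorithm *risk-based* if its output distribution is determined by the empirical risk.

- For a bounded sublevel set, we show that the optimal risk-based rate is $\min\{(\sqrt d/(n\epsilon))^{2/3},\,d^{2/3}/(n\epsilon)\}$. The extra factor $d^{1/6}$ is necessary in this class, and the crossover at $d=n\epsilon$ is intrinsic.
- We give the rate as a function of all problem parameters. In particular, the cube-root dependence of the warm start on the radius is optimal.
- We construct smooth potential wells that are much less sensitive than the points they surround. They let an objective compress many partial solutions into one without making it easier to release.

**Notation.** Norms of vectors are Euclidean. For a function $f$, we write $[f]=\sup\|\nabla f\|+\mathrm{Lip}(\nabla f)$ and $\|f\|_*=\sup|f|+[f]$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

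## 2 Related Work

Zhang et al. (2017) and Wang et al. (2017) obtained the exponent $1/2$. The exponent $2/3$ appears in Wang et al. (2019), Tran and Cutkosky (2022) and Arora et al. (2023). The last paper proves the convex lower bound and gives an informal argument that methods based on privatized gradients cannot beat $2/3$. Lowy et al. (2024) suggest that reaching the convex rate may require a fundamentally different algorithm. Menart and Nikolov (2025) prove query lower bounds for private convex optimization. Our bounds concern accuracy when queries are free.

**Table 1.** Gradient norm for unit problem parameters, without logarithms.

| Reference | Type | Bound |
|---|---|---|
| Wang et al. (2019) | upper | $(\sqrt d/(n\epsilon))^{2/3}$ |
| Lowy et al. (2024) | upper | $d^{2/3}/(n\epsilon)$ |
| Arora et al. (2023) | lower, all algorithms | $\sqrt d/(n\epsilon)$ |
| This paper | lower, risk-based | $d^{-o(1)}\min\{(\sqrt d/(n\epsilon))^{2/3},\,d^{2/3}/(n\epsilon)\}$ |

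Several ideas in the proof come from elsewhere. Arzhantseva, Guentner and Špakula (2012) constructed graphs of large girth that embed coarsely in Hilbert space but are not coarsely amenable. Our tree codes are a quantitative, random form of that phenomenon, built from tree-indexed Markov chains (Benjamini and Peres, 1994). Forcing stationary points to the end of a chain or valley is familiar from Vavasis (1993) and Carmon et al. (2020). We use the dimension-free smoothing of Lasry and Lions (1986).

## 3 Preliminaries

A dataset is a tuple of $G$-Lipschitz functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients. Its empirical risk is $F=\frac1n\sum_if_i$.

**Definition 3.1.** A dataset is *admissible* if $F(0)-\inf F\le D_F$ and the set $\{\theta:F(\theta)\le F(0)\}$ lies in the ball of radius $D$ about $0$.

**Definition 3.2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ differing in one entry. It is *risk-based* if datasets with the same $F$ give the same output distribution.

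Let $\Gamma$ be the free group of rank $50$, with identity $o$. Let $\mathbb T$ be its Cayley tree, which has degree $100$. We regard edges as unit intervals and write $\rho$ for the metric. Put $A=10^8$.

**Definition 3.3.** A *code* is a continuous map $\sigma:\mathbb T\to\mathbb R^m$. It is *$(s,\xi)$-regular at $v$* if
$$\big|\,\|\sigma(u)-\sigma(u')\|^2-\rho(u,u')/s\,\big|\le\xi\qquad\text{for all }u,u'\text{ within distance }2As\text{ of }v .$$

**Definition 3.4.** A function $\Phi\ge0$ is an *$\eta$-well at $x^*$* if

- $|\min(\Phi(x),4)-\min(\|x-x^*\|^2,4)|\le\eta$ for all $x$, and
- $\langle\nabla\Phi(x),x-x^*\rangle\ge\Phi(x)-\eta$ whenever $\Phi(x)\le3$.

A sum of wells in disjoint variables is a well, and the errors add. The next two lemmas are proved in Appendix B. Their constructions commute with translations by $\Gamma$.

**Lemma 3.5 (center).** Let $\sigma$ be $(s,\xi)$-regular at $v$, with $\xi\le1$. There is a map $c_v$ from the ball $\|x-\sigma(v)\|\le10$ to $\mathbb T$ with the following properties.

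1. $\rho(c_v(x),v)\le As/50$.
2. If $x$ and $x'=x+\lambda(\sigma(v)-x)+e$ lie in the ball and $\lambda\in[0,1]$, then
$$\rho(c_v(x),c_v(x'))\le6\lambda\big(\rho(c_v(x),v)+\xi s\big)+Cs\|e\|.$$
3. If $\sigma$ is also regular at $v'$ and $\rho(v,v')\le s$, then $c_v=c_{v'}$ wherever both are defined.

**Lemma 3.6 (insensitive well).** There is an absolute constant $c_0>0$ such that the following holds for $\eta\in(0,1)$ and $\xi=c_0\eta^2$. Whenever $\sigma$ is $(s,\xi)$-regular at $v$, there is an $\eta$-well $\Phi^\sigma_v$ at $\sigma(v)$ with $\|\Phi^\sigma_v\|_*\le\xi^{-C}$. If $\sigma$ is also regular at $v'$ and $\rho(v,v')\le\xi s/2$, then
$$\|\Phi^\sigma_v-\Phi^\sigma_{v'}\|_*\le\xi^{-C}\rho(v,v')/s .$$

**Remark 3.7.** Our codes move by about $s^{-1/2}$ across an edge, and so does the obvious well $\|x-\sigma(v)\|^2$. Lemma 3.6 replaces $s^{-1/2}$ by $s^{-1}$.

## 4 Algorithm

The matching upper bounds use known methods, run with full batches. Put $\iota=\sqrt{\log(1/\delta)}/(n\epsilon)$.

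**Algorithm 1 (full-batch DP-SRM).** The inputs are a starting point $\theta^0$ and a gap bound $\Delta$.

1. Set $\zeta=\min\{G,(GL\Delta d\iota^2)^{1/3}\}$, $\gamma=\zeta/G$ and $T=\lceil L\Delta/\zeta^2\rceil$.
2. Release $\mathbf v^0=\nabla F(\theta^0)+N(0,CG^2\iota^2I)$.
3. For $t<T$, set $\theta^{t+1}=\theta^t-(\zeta/L)\,\mathbf v^t/\|\mathbf v^t\|$ and release
$$\mathbf v^{t+1}=\nabla F(\theta^{t+1})+(1-\gamma)\big(\mathbf v^t-\nabla F(\theta^t)\big)+N(0,CT\zeta^2\iota^2I).$$
4. Return a uniformly random one of $\theta^0,\dots,\theta^{T-1}$.

The warm start of Lowy et al. chooses $\theta^0$ by the exponential mechanism (McSherry and Talwar, 2007).

## 5 Main Theoretical Results

Assume $\epsilon\le1\le n\epsilon$, $0<\delta\le\epsilon/100$, $G\le LD$ and
$$\frac{G^2\sqrt d}{Ln\epsilon}\le D_F\le GD .$$
The lower bound on $D_F$ is, up to a logarithm, the sample-size condition of Wang et al. (2019). The upper bound loses nothing for admissible datasets. Define
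$$\zeta^\star=\min\left\{G,\ \ \frac{(GLD_F\,d)^{1/3}}{(n\epsilon)^{2/3}},\ \ \frac{(G^2LD)^{1/3}d^{2/3}}{n\epsilon},\ \ \frac{Gd}{n\epsilon}\right\}.$$

**Theorem 5.1.** For every $\kappa>0$ there is $d_0(\kappa)$ such that the following holds for $d\ge d_0(\kappa)$. For every risk-based $(\epsilon,\delta)$-DP algorithm there is an admissible dataset on which its output $\tilde\theta$ satisfies
$$\mathbb P\big[\|\nabla F(\tilde\theta)\|\ge d^{-\kappa}\zeta^\star\big]\ge1/2 .$$

**Theorem 5.2 (known methods).** Some risk-based $(\epsilon,\delta)$-DP algorithm has $\mathbb E\|\nabla F(\tilde\theta)\|=\tilde O(\zeta^\star)$ on every admissible dataset.

**Corollary 5.3.** Let $G=L=D=D_F=1$ and $d\le(n\epsilon)^2$. Up to $d^{o(1)}$ and logarithmic factors, the optimal risk-based rate is $d^{2/3}/(n\epsilon)$ for $d\le n\epsilon$, and $(\sqrt d/(n\epsilon))^{2/3}$ for $d\ge n\epsilon$.

**Remark 5.4 (scope).** The class contains:

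- every full-batch first-order or higher-order method, with any noise and with hidden iterates;
- output perturbation and objective perturbation;
- exponential mechanisms with any score computed from $F$;
- all combinations of these, with unlimited computation.

It does not contain minibatching or per-example clipping. We do not determine the minimax rate over all private algorithms.

## 6 Proof Outline of the Main Results

**Source of hardness.** The instance is indexed by a vertex $v\in\mathbb T$, and its law is translation invariant. Every approximate stationary point can be decoded to a point of $\mathbb T$. Across a suitable edge, the decoded point usually lies on the side of the true vertex. The output therefore distinguishes the two endpoints, and it remains to make their objectives very close.

**Making adjacent objectives close.** We attach about $g^2$ child parameters to $v$. When $v$ crosses an edge, each child takes a random step of length $1/g$ in its own tree. Random walks on a tree have positive speed, so the children's codes together form a code for $v$. After $b$ levels there are about $K=g^{2b}$ leaves, each moving by only $K^{-1/2}$.

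Along a clock coordinate, the objective loads each leaf code into a register. This has sensitivity about $(Kd)^{-1/2}$. It then replaces each family of child codes by the parent's code and reuses the freed registers. By Lemma 3.6, each replacement has sensitivity about $1/d$, multiplied by the height of the confining wall. That height is at most about $K$.

For unit radius the total sensitivity is thus about $(Kd)^{-1/2}+K/d$. The two terms balance at $K=d^{1/3}$, which gives $d^{2/3}$.

**Bounding the sublevel set.** We wind the clock along a helix, without creating stationary points.

## 7 Conclusions

Among risk-based algorithms, recursive momentum combined with the exponential mechanism is essentially optimal for every radius and dimension. Any polynomial improvement must use how $F$ decomposes into individual losses. Whether that information helps is not settled here.

## A Proof of Main Results

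Fix an integer $b\ge1$. Let $g$ be an integer that is sufficiently large in terms of $b$, and put $K=g^{2b}$. The letter $P$ denotes a quantity $g^C$ whose exponent **does not depend on $b$**. It may increase from line to line.

**Proposition A.1.** Let $d\ge g^{24}$, $1\le R\le K$ and $W=K/R$. There are a fixed linear map $Y$ on $\mathbb R^d$, a random code $\sigma$, a random set of *good* vertices, and random functions $F_v:\mathbb R^d\to\mathbb R$ for good $v$. Their joint law is $\Gamma$-invariant, and each vertex is good with probability at least $0.995$. For good $v$:

1. $[F_v]\le PW$, $F_v(0)-\inf F_v\le PK$, and $\{F_v\le F_v(0)\}$ lies in the ball of radius $PR$.
2. If $\|\nabla F_v(\theta)\|\le1/P$, then $\|Y\theta-\sigma(v)\|\le2$.
3. $\sigma$ is $1$-Lipschitz and $(s_b,1)$-regular at $v$, for a fixed $s_b\ge1$.
4. For a good neighbor $v'$, $[F_v-F_{v'}]\le P\big(W/d+(Kd)^{-1/2}\big)$.

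### A.1 Proof of Theorem 5.1

**Parameters.** Put $K_*=\max\{1,(\zeta^\star n\epsilon/G)^2/d\}$. Then
$$K_*\le d,\qquad \zeta^\star\le\frac{G\sqrt{K_*d}}{n\epsilon},\qquad \zeta^\star K_*\le\min\Big\{\frac{LD_F}{G},\frac{LDd}{n\epsilon}\Big\}.\tag{1}$$
If $K_*>1$, the last inequality follows by cubing the two middle terms in the definition of $\zeta^\star$. If $K_*=1$, it follows from $\zeta^\star\le G\sqrt d/(n\epsilon)$ and the standing assumptions.

Take $b\ge13$, and let $g$ be the smallest allowed integer with $K\ge K_*$. Then $K\le C_bK_*$ for a constant $C_b\ge1$ depending only on $b$. Also $d\ge g^{24}$ for large $d$. Apply Proposition A.1 with $R=\min\{LD/G,K\}$ and fix its $P$. Define
$$\hat F_v(\theta)=\alpha\lambda F_v(\theta/\lambda),\qquad \lambda=\frac{G}{LP},\qquad \alpha=\frac{\zeta^\star}{4C_bP^2}.$$

By (1) and the bounds $\zeta^\star\le\min\{G,Gd/(n\epsilon)\}$ and $D_F\le GD$,
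$$\alpha P^2W\le G/2,\qquad \alpha P^2n\epsilon\big(W/d+(Kd)^{-1/2}\big)\le G/2,\qquad \alpha\lambda PK\le D_F,\qquad \lambda PR\le D .$$
Hence $\hat F_v$ and $n\epsilon(\hat F_{v'}-\hat F_v)$ are both $G/2$-Lipschitz, with $L/2$-Lipschitz gradients.

Let $k=\lceil1/\epsilon\rceil\le n$. Start from $n$ copies of $\hat F_v$ and replace $k$ of them by $\hat F_v+\frac nk(\hat F_{v'}-\hat F_v)$. Both datasets are admissible, and the new risk is $\hat F_{v'}$. Since the algorithm is risk-based, group privacy gives
$$\mathbb P[\mathcal A(\hat F_{v'})\in O]\le e^2\,\mathbb P[\mathcal A(\hat F_v)\in O]+0.15 .\tag{2}$$

**Decoding.** Suppose that, on every admissible dataset, the gradient norm of the output is at most $\alpha/P$ with probability at least $1/2$.

For good $v$, let $y=Y\mathcal A(\hat F_v)/\lambda$. Set $Z_v=c_v(y)$ if $\|y-\sigma(v)\|\le10$, and otherwise leave $Z_v$ undefined. For a neighbor $a$ of $o$, let $p(a)$ be the probability that $Z_o$ lies in the component of $\mathbb T\setminus\{o\}$ containing $a$. This probability includes the randomness of the construction. The $100$ numbers $p(a)$ sum to at most $1$, so some $a$ satisfies $p(a)+p(a^{-1})\le0.02$.

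When $o$ and $a$ are both good, let $O$ be the set of outputs for which $\|y-\sigma(a)\|\le2$ and $c_a(y)$ is not in the component of $\mathbb T\setminus\{a\}$ containing $o$. By accuracy and invariance,
$$\mathbb P\big[o,a\text{ good},\ \mathcal A(\hat F_a)\in O\big]\ge0.495-p(a^{-1})\ge0.475 .$$
On $O$, Lemma 3.5 gives $c_o(y)=c_a(y)$, and this point lies in the branch at $o$ containing $a$. Therefore
$$\mathbb P\big[o,a\text{ good},\ \mathcal A(\hat F_o)\in O\big]\le p(a)\le0.02 .$$
These bounds contradict (2).

Finally, $P\le(C_bd)^{C/b}$. Choosing $b$ large in terms of $\kappa$, and then $d$ large, gives $\alpha/P\ge d^{-\kappa}\zeta^\star$. ∎

### A.2 Proof of Proposition A.1: the codes

Let $M=M_0g^2$, where $M_0$ is a large absolute integer chosen below. Set
$$\eta_0=\tfrac1{100},\qquad\eta_1=\eta_0/M,\qquad\xi_0=c_0\eta_0^2,\qquad\xi_1=c_0\eta_1^2,\qquad s_j=\frac{d}{g^{14}}\,(0.98M_0)^{-j}.$$
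For $0\le j\le b$ and large $g$, we have $s_j\ge s_0/g\ge g^9$.

Consider a complete $M$-ary hierarchy of *nodes*, with leaves at level $0$ and the root at level $b$. Every node has its own copy of $\mathbb T$. All random objects below are independent.

**The code of a node.** Let $m=\lceil g^{10}s_0\rceil$. Assign a uniform element of $\{\pm1\}^m$ to $o$. Across each edge, flip $g^5$ independent uniformly random coordinates in succession. For a node at level $j$, divide by $\sqrt{4g^5s_j}$ and interpolate linearly on edges. The resulting code $\sigma$ has $\Gamma$-invariant law and norm at most $g^3$, and it is $s_j^{-1/2}$-Lipschitz.

At any fixed point, $\sigma$ is $(s_j,\xi_1)$-regular with probability at least $1-e^{-s_j}$. To see this, take two vertices at distance $N\le5As_j$. Let $Z$ count the flips between them that repeat an earlier coordinate. Their squared distance differs from $N/s_j$ by at most $2Z/(g^5s_j)$. The count $Z$ is dominated by a binomial variable of mean at most $25A^2s_j$, so
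$$\mathbb P[Z\ge\xi_1g^5s_j/4]\le\exp\big(50A^2s_j-\xi_1g^5s_j/4\big).$$
Since $\xi_1g^5\ge g/C$, this survives a union bound over the $e^{Cs_j}$ relevant pairs. Passing from vertices to edge points costs $Cs_j^{-1/2}\le\xi_1/2$.

**Maps to the children.** Subdivide each edge of a child's tree into $g$ pieces. The quotient by $\Gamma$ is a finite graph. Run the stationary simple random walk on this graph, indexed by the vertices of the parent's tree. Lift it to the child's tree and interpolate linearly. For the $i$-th child this gives a $(1/g)$-Lipschitz map $\pi_i:\mathbb T\to\mathbb T$.

By reversibility, the walk on the quotient has $\Gamma$-invariant law. Re-indexing changes its lift only by an element of $\Gamma$. By induction on the level, that element does not change the law of the child's data. The whole construction is therefore $\Gamma$-invariant.

**Concatenation.** For a node at level $j\ge1$ whose children have codes $\sigma_1,\dots,\sigma_M$, put
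$$\Sigma(u)=\big(\sigma_1(\pi_1u),\dots,\sigma_M(\pi_Mu)\big).$$
We claim that $\Sigma$ is $(s_j,\xi_0)$-regular at any fixed $v$, with probability at least $1-e^{-s_j}$.

Take two vertices at distance $N\le5As_j$. Lemma C.2, with deviation $\xi_0s_{j-1}/2$, gives
$$\Big|\frac1{s_{j-1}}\sum_i\rho(\pi_iu,\pi_iu')-\frac N{s_j}\Big|\le\frac{\xi_0}2$$
except with probability $e^{-s_{j-1}/C}$, where $C$ does not depend on $M_0$. Choose $M_0$ large enough for a union bound over $e^{Cs_j}$ pairs.

Regularity of each $\sigma_i$ at $\pi_iv$ converts the sum into $\|\Sigma(u)-\Sigma(u')\|^2$, with error $M\xi_1=\xi_0/M$. Passing to edge points costs $CM/s_j$. This proves the claim.

A root vertex $v$ determines a *parameter* for every node, by composing the maps $\pi_i$. Call $v$ good if all codes and concatenations are regular at these parameters. There are at most $2M^b$ nodes, so $v$ is good with probability at least $0.995$. When $v$ crosses an edge, a parameter at level $j$ moves by at most $g^{j-b}$.

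### A.3 Proof of Proposition A.1: a landscape with a straight clock

Fix a smooth nondecreasing $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and whose derivative is unimodal. Then
$$\min(\beta,1-\beta)\le\beta'.\tag{3}$$
Let $\operatorname{ramp}(a)=\int_0^a\beta$. Let $J(y)$ be a smooth nondecreasing function of $\|y\|$ that equals $\|y\|^2$ for $\|y\|\le3g^3$. We choose it so that $J$ and its first three derivatives are bounded by $P$.

**Registers.** The variables are a clock $t$ and a vector $x$. The vector contains $M$ registers of dimension $m$ for each level, which takes at most $d/2$ coordinates in total. A node at level $j$ that is an $i$-th child uses register $(j,i)$, and the root uses $(b,1)$.

We divide each level-$j$ register by $\ell_j=\min(M^j,R)$ and call the normalized variables $y$. The map $Y$ returns the normalized root register.

**Guards.** A *guard* is a term $w(t)\beta(\Psi(t,y))$, where $\Psi$ depends on only some of the registers. Its weight $w$ grows at rate $3M$ unless stated otherwise.

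Guards change in *steps*. A step of a level-$j$ node starting at $t_0$ lasts $M^j$ time units and uses the profile $\mu=\beta(1+(t-t_0)/M^j)$. There are three kinds of step.

- **Glide.** Set $\Psi=(1-\mu)\Phi+\mu\Phi'$ for two $\eta_0$-wells. Their targets must be within $1/(100H)$ of each other, where $H\ge1$ bounds both gradients.
- **Acquire or release.** To acquire registers, set $\Psi=\Phi+\mu\sum J(y_{\rm new})$. Here $\Phi$ is the current well and the sum runs over the new registers. Release is the reverse.
- **Merge.** Given $M$ guards with $\eta_1$-wells $\Phi_i$, set $\Psi_i=\Phi_i+\mu\sum_{i'\ne i}\Phi_{i'}$. Meanwhile lower each growth rate smoothly from $3M$ to $3$. Afterwards regard them as one guard, with well $\sum_i\Phi_i$ and the sum of the weights.

**The schedule.** Starting at $t=0$, execute the root according to the following rules. In each rule, $u$ is the node's parameter and $\sigma$ is its code.

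A leaf creates a guard with weight $1$ and $\Psi=0$, and acquires its register. It glides through the wells $J(y-\lambda\sigma(u))$ as $\lambda$ goes from $0$ to $1$. It then glides to the $\eta_1$-well $\Phi^\sigma_u$.

An internal node proceeds as follows.

1. It executes its children in order, merges their guards, and acquires its own register.
2. It glides through the $\eta_0$-wells that Lemma 3.6 assigns to the codes $(\cos\varphi\,\Sigma,\ \sin\varphi\,\sigma)$, as $\varphi$ goes from $0$ to $\pi/2$. These codes are $(s_j,\xi_0)$-regular at $u$.
3. It glides to the sum of the $\eta_1$-well $\Phi^\sigma_u$ and one copy of $J$ on each child register.
4. It releases the child registers.

The glides use fixed grids of at most $P$ values of $\lambda$ or $\varphi$. A finished guard keeps its well until its parent merges it.

Executing a level-$j$ node takes time at most $(j+1)PM^j$, and the factor $j+1\le g$ can be absorbed into $P$. The weights obey the same recursion, so a level-$j$ guard satisfies
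$$M^j\le w\le PM^j.\tag{4}$$
The total time $\Lambda$ lies between $K$ and $PK$. At most $(b+1)M$ guards exist at once. Their registers are disjoint, except within a group that is being merged.

On $[\Lambda+1,\Lambda+2]$, lower the root's growth rate smoothly to zero. Define
$$E_v(t,x)=\phi(t)+\sum_{\rm guards}w(t)\beta(\Psi(t,y)).$$
Here $\phi$ is smooth, $\phi(0)=0$, and
$$\phi'=-\Lambda/R\ \text{ for }t\le-1,\qquad \phi'=-1\ \text{ on }[0,\Lambda],\qquad \phi'=1\ \text{ for }t\ge\Lambda+1,$$
with monotone transitions.

**Size and sensitivity.** In the variables $(t/M^j,y)$, a level-$j$ guard has $\|\Psi\|_*\le P$. It involves only registers at levels $j$ and $j-1$. By (4), $[E_v]\le PW$.

Now move $v$ to a good neighbor. The wells $J(y-\lambda\sigma(u))$ change by at most $Pg^{-b}s_0^{-1/2}$ in $\|\cdot\|_*$, and they occur only with weight at most $P$. By Lemma 3.6, all other wells change by at most $P/d$. Hence
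$$[E_v-E_{v'}]+\frac1R\sup|E_v-E_{v'}|\le P\big(W/d+(Kd)^{-1/2}\big).\tag{5}$$

Add the convex barrier
$$B(x)=P_1W\sum_{\rm registers}\ell_j\operatorname{ramp}\big(\|y_{\rm register}\|-g^3\big),$$
where $P_1=g^C$ is fixed so that $P_1W\ge[E_v]+1$ for all good $v$. Coordinates used neither here nor in Section A.4 form one more level-$0$ register, which appears only in $B$.

**Claim.** If $\|\nabla(E_v+B)(t,x)\|\le1/P$ for a large enough $P$, then the normalized root register is within distance $2$ of $\sigma(v)$.

*Proof.* Write $\varepsilon$ for this gradient norm. The barrier forces every normalized register to have norm at most $g^3+2$. Thus $J(y)=\|y\|^2$ on each register.

Each guard has a target $y^*$, with every register of norm at most $g^3$, such that
$$1\le\Psi\le2\quad\Longrightarrow\quad\langle\nabla_y\Psi,\,y-y^*\rangle\ge1/2 .\tag{6}$$
For waiting, acquiring and releasing guards this follows from Definition 3.4. In a glide, the truncations of the two wells differ by at most $0.06$. So both wells are at most $3$ when $\Psi\le2$, and using the first target for both costs at most $0.01$. In a merge, (6) holds with the joint target provided that all $\Phi_i\le2$.

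Differentiate $E_v+B$ in the direction $y-y^*$ on the registers of one guard, or of one merging group. In the original coordinates this direction has norm at most $PM^j$. Other guards are unaffected. The barrier has nonnegative derivative, because it is convex and vanishes at the target. Therefore (4) and (6) give $\beta'(\Psi)\le P\varepsilon$.

By (3), $\beta(\Psi)$ is within $P\varepsilon$ of $0$ or $1$. Also $|w\beta'(\Psi)\partial_t\Psi|\le P\varepsilon$. So for $t\le\Lambda+1$, the guard's time derivative is either within $P\varepsilon$ of zero or at least $3-P\varepsilon$.

In the remaining merge case, some $\Phi_i>2$, so $\beta(\Psi_i)=1$. All $\Psi_{i'}$ are nondecreasing in time. The group's time derivative is then at least $3$.

For small $\varepsilon$ and $t\le\Lambda+1$, the guards together therefore contribute a number in $[-0.1,0.1]\cup[2.9,\infty)$ to $\partial_tE_v$. This excludes $t\le\Lambda$, where $\phi'\le-1$. For $t\ge\Lambda+1$ we have $\partial_tE_v\ge1$.

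Thus $t\in(\Lambda,\Lambda+1)$. There $|\phi'|\le1$ and only the root guard remains. Its contribution must be near zero, so $\Phi^\sigma_v<2$ at the root register. The claim follows from Definition 3.4. ∎

### A.4 Proof of Proposition A.1: winding the clock

Put $T=\Lambda/R\ge1$. Define a curve in $\mathbb R\times\mathbb C^{\lceil\log_2T\rceil+1}$ by
$$h(\tau)=\Big(h_0(\tau),\ \beta(\tau+3)\,\big(e^{i\tau/2^k}\big)_{0\le k\le\lceil\log_2T\rceil}\Big).$$
Here $h_0$ is smooth, $h_0(\tau)=\tau$ for $\tau\le0$, $h_0'\in[1/T,1]$, and $h_0'=1/T$ for $\tau\ge1$. The first four derivatives of $h$ are bounded by $P$. For $\tau<\tau'$,
$$\|h(\tau)-h(\tau')\|\ge\min(1,\tau'-\tau)/C .$$
Indeed, the first coordinate gives this if $\tau\le-1$ or $\tau'-\tau\ge T$. Otherwise one of the circles does.

Let $\Delta(z)$ be the distance from $z$ to the curve. For some $r=1/P$, every $z$ with $\Delta(z)<4r$ has a unique nearest point $h(\tau(z))$. This is because the displayed inequality confines the minimizers to a short interval, on which $\|z-h(\cdot)\|^2$ is strongly convex.

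By the implicit function theorem, the first two derivatives of $\tau(z)$ and $\Delta(z)^2$ are bounded by $P$. Moreover, $\nabla\tau$ is parallel to $h'(\tau)$, has norm at least $1/P$, and is orthogonal to $\nabla\Delta$.

Write $z=(z_0,z')$ and define the exterior potential
$$U(z)=\Lambda\big(\psi(z_0)+\omega(z_0)J(z')/P_2+\operatorname{ramp}(\|z'\|-g)\big).$$
Here $\psi(0)=0$, $\psi'=-1$ for $z_0\le-6$, and $\psi'=1$ for $z_0\ge-5$. The cutoff $\omega\ge0$ equals $1$ for $z_0\le-5$ and $0$ for $z_0\ge-4$. Choose $P_2=g^C$ so that $|\omega'J|\le P_2/2$.

The ramp vanishes on the tube $\Delta<4r$. The slopes of $U$ and $\phi$ match at both ends of the curve, so $|E_v(R\tau(z),x)-U(z)|\le P\Lambda$ throughout the tube.

Let $\chi=1-\beta(\Delta/r)$. Let $\nu$ be smooth and nondecreasing, with $\nu=0$ on $[0,\frac12]$, $\nu'\ge1$ on $[1,2]$, and $\nu$ constant on $[3,\infty)$. For $\theta=(Rz,x)$, set
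$$F_v(\theta)=\chi\,E_v(R\tau(z),x)+(1-\chi)\,U(z)+P_3\Lambda\,\nu(\Delta/r)+B(x),$$
with $P_3=g^C$ large.

**Stationary points.** In each of the following cases, the gradient with respect to $Rz$ has norm at least $1/P$.

- If $r\le\Delta\le2r$, the term with $\nu$ dominates, by the choice of $P_3$.
- If $\Delta>2r$ and $z_0\le-5$, the tube is a straight cylinder there. Every term is nondecreasing in $\|z'\|$, and either $J$ or the ramp supplies the bound.
- Suppose $\Delta>2r$, $z_0>-5$, and either $z_0\le-3$ or $\Delta\ge3r$. Then $\nu(\Delta/r)$ has zero derivative in $z_0$, and $\partial_{z_0}F_v\ge\Lambda/2$.
- If $2r<\Delta<3r$ and $z_0>-3$, the derivative in $z$ along $h'(\tau(z))$ equals $\Lambda h_0'\ge R$.

So at a point with small gradient we have $\Delta<r$, and hence $\chi=1$. The component of the gradient along $h'$ then controls $\partial_tE_v$. The Claim gives property 2.

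**The other properties.** Property 3 was shown in Section A.2. The chain rule gives $[F_v]\le PW$. Since $F_v-F_{v'}=\chi\,(E_v-E_{v'})$, inequality (5) gives property 4.

Finally, $F_v(0)\le P\Lambda$ and
$$F_v\ge U+B-P\Lambda\ge\Lambda\|z\|+W\|x\|-P\Lambda .$$
Since $\Lambda\le PK=PWR$, the gap is at most $PK$ and the sublevel set has radius at most $PR$. This is property 1. ∎

### A.5 Proof of Theorem 5.2

In Algorithm 1, the first release has sensitivity $2G/n$. Every later release has sensitivity at most $2(\zeta+\gamma G)/n=4\zeta/n$. Rényi composition of Gaussian mechanisms (Mironov, 2017) gives $(\epsilon,\delta)$-DP.

The error $\mathbf v^t-\nabla F(\theta^t)$ contracts by $1-\gamma$ and receives independent noise at each step. Its second moment is therefore at most $Cd\iota^2(G^2+T\zeta G)$. If $\mathbb E F(\theta^0)-\inf F\le\Delta$, the descent inequality gives
$$\mathbb E\|\nabla F(\tilde\theta)\|\le\frac{L\Delta}{\zeta T}+\frac\zeta2+C\iota\sqrt{d(G^2+T\zeta G)}\le C\big((GL\Delta d\iota^2)^{1/3}+G\sqrt d\,\iota\big).$$
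Under our assumptions, $G\sqrt d/(n\epsilon)$ is at most each of the last three terms in $\zeta^\star$. The four terms are attained as follows.

1. Any fixed output attains $G$.
2. Starting at $0$ with $\Delta=D_F$ attains the second term.
3. The score $F(0)-F(\theta)$ has sensitivity $2GD/n$ on the ball of radius $D$. With half the privacy budget, the exponential mechanism on a fine net gives $\Delta=\tilde O(GDd/(n\epsilon))$. This attains the third term.
4. The ball contains a stationary point, and $-\|\nabla F(\theta)\|$ has sensitivity $2G/n$. The exponential mechanism with this score attains the fourth term. ∎

## B Proofs of Lemmas 3.5 and 3.6

Rescale $\rho$ so that $s=1$, and put $q_x(u)=\|x-\sigma(u)\|^2$.

### B.1 Proof of Lemma 3.5

For $\|x-\sigma(v)\|\le10$ and $\rho(u,v)\le2A$, regularity gives
$$|q_x(u)-\rho(u,v)|\le101+20\sqrt{2A+1}\le A/300 .$$

A *ray* is a geodesic of length $A$ whose starting point lies in the ball $\mathcal B$ of radius $A/4$ about $v$. Let $H_x(I)$ be the average of $q_x$ over the ray $I$. Let $V_x(u)$ be the minimum of $H_x$ over rays starting at $u$. The function $V_x$ is continuous. Define $c=c_v(x)$ to be a maximizer of $V_x$ on $\mathcal B$.

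The end of a ray is at distance at least $3A/4$ from $v$. Hence sliding a ray forward along a geodesic increases $H_x$ at rate
$$\big(q_x(\text{end})-q_x(\text{start})\big)/A\ge1/3.\tag{7}$$

We have $V_x(v)\ge A/2-A/300$. Take a ray from $v$ that points away from $u$, and slide it back to $u$. This gives $V_x(u)\le A/2+A/300-\rho(u,v)/3$, which proves property 1.

At $c$ there are minimizing rays in two different directions. Otherwise, move slightly in their common direction. The forward rays increase by (7). The backward rays stay above $V_x(c)$ by continuity, since they approximate non-minimizing rays at $c$. This contradicts maximality.

Let $c'$ be a maximizer for $x'$. Choose a ray $I$ at $c$ that minimizes $H_x$ and points away from $c'$. Choose a ray $I'$ at $c$ that minimizes $H_{x'}$. By (7),
$$H_{x'}(I')=V_{x'}(c)\le V_{x'}(c')\le H_{x'}(I)-\rho(c,c')/3 .$$

The function $\Theta(y)=H_y(I)-H_y(I')$ is affine, with gradient norm at most $C$. It satisfies $\Theta(x)\le0$. By regularity, $|\Theta(\sigma(v))|\le2(\rho(c,v)+\xi)$. Therefore
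$$\rho(c,c')\le3\Theta(x')\le6\lambda(\rho(c,v)+\xi)+C\|e\| .$$
This proves property 2. Taking $x'=x$ shows that the maximizer is unique.

For property 3, note that $V_x$ does not depend on $v$. By property 1, each of the two maximizers lies in both balls. Uniqueness makes them equal. ∎

### B.2 Proof of Lemma 3.6

Write $c=c_v$ and $q=q_x(v)$. On the ball of radius $10$ about $\sigma(v)$, define
$$b_v(x)=\rho(v,c(x)),\qquad N(x)=\min_{\rho(u,c(x))\le1}\big\{q_x(u)+C_1\xi^{-1/2}\rho(u,c(x))\big\}.$$

For the points $u$ in this minimum, $|q_x(u)-q_x(c(x))|\le C\sqrt{\rho(u,c(x))+\xi}$. So for a large absolute constant $C_1$, every minimizer is within $\xi$ of $c(x)$. By Lemma 3.5, $b_v$ is $C$-Lipschitz and $N$ is $C\xi^{-1/2}$-Lipschitz. Also, $N$ is unchanged when $v$ is replaced by $v'$.

When $b_v(x)>\xi$, let $Q_v(x)$ be the average of $q_x$ over the first $\xi$ units of the geodesic from $v$ to $c(x)$. This segment is locally constant in $x$, so $Q_v$ is locally a fixed quadratic. Its value and gradient are within $C\sqrt\xi$ of those of $q$.

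Choose $\varrho=\xi/C$ so that $c$ varies by at most $\xi/4$ on balls of radius $2\varrho$. Apply Lemma C.1 with this radius to obtain $\tilde b_v$ and $\tilde N$. On the ball of radius $8$, set
$$\Phi_v^0=(1-\chi)\tilde N+\chi Q_v,\qquad\chi=\beta(\tilde b_v/\xi-3).$$
Its value, gradient and gradient Lipschitz constant are at most $\xi^{-C}$.

**The well inequalities.** If $b_v(x)>6\xi$, then $\Phi^0_v=Q_v$ near $x$. Suppose instead that $b_v(x)\le6\xi$, and put $X=\sigma(v)-x$. Then $|\tilde N(x)-q|\le C\sqrt\xi$.

For $\|y-x\|\le\varrho$ we have $X=(\sigma(v)-y)+(y-x)$. Property 2 of Lemma 3.5 therefore gives
$$\rho(c(y),c(y+aX))\le C\xi a\qquad\text{for small }a>0 .$$
The minimizer defining $N(y)$ is within $8\xi$ of $v$. Using it as a competitor for $N(y+aX)$ gives
$$N(y+aX)\le N(y)+a\big(-2q+C\sqrt\xi\big).$$

By Lemma C.1, $|\langle\nabla\tilde b_v,X\rangle|\le C\xi$ and $\langle\nabla\tilde N,X\rangle\le-2q+C\sqrt\xi$. The cutoff contributes $|Q_v-\tilde N|\,|\langle\nabla\chi,X\rangle|\le C\sqrt\xi$. In both cases, then,
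$$|\Phi^0_v-q|\le C\sqrt\xi,\qquad\langle\nabla\Phi^0_v,x-\sigma(v)\rangle\ge2q-C\sqrt\xi .$$

Add $C\sqrt\xi$ to make the function nonnegative. Compose it with a fixed smooth nondecreasing function that is the identity up to $5$ and constant from $7$ on. Extend by that constant outside the ball. For small $c_0$, the result $\Phi^\sigma_v$ is an $\eta$-well.

**Sensitivity.** Let $a=\rho(v,v')\le\xi/2$. If $b_v(x)\le2\xi$, then both $\Phi^0_v$ and $\Phi^0_{v'}$ equal $\tilde N$ near $x$.

Otherwise, $c$ maps the ball of radius $2\varrho$ about $x$ to a connected set that avoids the segment $[v,v']$. On that ball $b_v-b_{v'}$ is a constant of absolute value at most $a$. By Lemma C.1, $\tilde b_v-\tilde b_{v'}$ equals the same constant near $x$.

The segments defining $Q_v$ and $Q_{v'}$ agree except on a length of at most $a$ each. So $Q_v-Q_{v'}$ is locally affine, with value and gradient at most $Ca/\xi$. The product and chain rules give $\|\Phi^\sigma_v-\Phi^\sigma_{v'}\|_*\le\xi^{-C}a$. ∎

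## C Auxiliary Lemmas

**Lemma C.1.** For $H,\varrho>0$ there is an operator $f\mapsto\tilde f$ on $H$-Lipschitz functions with the following properties.

- $\tilde f$ is $H$-Lipschitz, $|\tilde f-f|\le H\varrho$, and $\mathrm{Lip}(\nabla\tilde f)\le CH/\varrho$.
- $\tilde f(x)$ depends only on the values of $f$ within distance $\varrho$ of $x$, and the operator commutes with adding constants.
- If $f(y+aX)\le f(y)+a\lambda$ for all $\|y-x\|\le\varrho$ and all small $a>0$, then $\langle\nabla\tilde f(x),X\rangle\le\lambda$.

*Proof.* With $\tau=\varrho/(4H)$, put
$$\tilde f(x)=\sup_y\inf_z\Big\{f(z)+\frac{\|z-y\|^2}{4\tau}-\frac{\|y-x\|^2}{2\tau}\Big\}.$$
Lasry and Lions (1986) show that this function is $H$-Lipschitz and has a $(C/\tau)$-Lipschitz gradient, in any Hilbert space.

The optimizers satisfy $\|y-x\|\le\tau H$ and $\|z-y\|\le2\tau H$, so both optimizations may be restricted to these balls. The restricted operator is local and monotone, and it commutes with translations and constants. The remaining assertions follow. ∎

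**Lemma C.2.** Let $X^1,\dots,X^M$ be independent simple random walks on $\mathbb T$ with edges subdivided into $g$ pieces, started anywhere. For $a\ge8M$,
$$\mathbb P\Big[\Big|\sum_i\rho(X^i_0,X^i_N)-\frac{0.98MN}{g^2}\Big|>a\Big]\le2e^{-a^2g^2/(CMN)}+2^Me^{-a/4}.$$

*Proof.* For one walk, let $r_t$ be its distance from an original vertex nearest to its start. Put $\psi(r)=r-0.98\{r\}(1-\{r\})$, where $\{r\}$ is the fractional part.

At non-integers the chain $r_t$ is symmetric. At positive integers it moves up with probability $0.99$. In both cases a direct computation shows that $\psi(r_t)$ has drift $0.98/g^2$. At $0$ there is an additional drift $1/(50g)$.

Consequently $\rho(X_0,X_N)-0.98N/g^2$ is the sum of three terms:

- a martingale with increments at most $4/g$;
- an error of absolute value at most $4$;
- $V/(50g)$, where $V$ counts the visits of $r_t$ to $0$.

After each visit, the walk never returns with probability at least $1/(2g)$. Hence $\mathbb Ee^{V/(50g)}\le2$. Apply Azuma's inequality to the sum of the martingales and Markov's inequality to the exponential of the visit terms, each with threshold $a/4$. ∎
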